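# Exact Conditions for Passivity-Based Gain Scheduling with Scheduling Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which scheduling matrices preserve very strict passivity (VSP). For the architecture of Moalemi and Forbes and any given VSP subcontrollers, the gain-scheduled controller is VSP if and only if the weighted sum of the Gram matrices of the scheduling matrices is bounded and uniformly positive definite. No scheduling matrix needs full rank, and all guaranteed passivity indices are found in closed form. Independent input and output scheduling matrices are then allowed. Among bounded schedules, those that preserve VSP for all VSP subcontrollers are classified, as are those with which all VSP subcontrollers stabilize all passive plants. For QSR-dissipative classes that contain a static gain, a linear matrix inequality with nonincreasing multipliers is necessary and sufficient for dissipativity with a uniform bias. For periodic schedules, linear time-invariant conic subcontrollers, and a target supply rate concave in the output, this test loses at most the sharp factor $\pi/4$ in the conic radii, provided no subcontroller input is permanently switched off.

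## I. Introduction

The passivity theorem guarantees $\mathcal L_2$-stability when a passive plant is in negative feedback with a very strictly passive (VSP) controller. The guarantee needs no accurate plant model, which makes it attractive for gain scheduling, where subcontrollers designed at different operating points are blended. Blending can destroy passivity, so the schedule must be restricted.

Scalar scheduling signals applied at both the input and the output of each subcontroller preserve input strict passivity [1] and VSP [2]. Conic and QSR-dissipative versions are given in [3], [4]. Moalemi and Forbes [5] replace the signals by matrices. They show that VSP is preserved if the matrices are bounded and *strongly active*, meaning that one of them has full rank at each time. In [6], they treat QSR-dissipative subsystems whose input and output scheduling matrices satisfy a pseudo-commutativity condition. The subsystems must have either $Q_i\prec0$, or $Q_i\preceq0$ and a common $S_i$. All of these conditions are sufficient conditions.

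Necessity has been studied in other settings. Weighted sums of supply rates are a classical certificate for interconnections [7], and the underlying S-procedure is lossless for shift-invariant forms [8] and certain time-varying ones [9]. Converse passivity theorems for a loop of two systems appear in [10], [11]. These results do not characterize schedules. For a general schedule, constant multipliers turn out not to be enough.

This paper gives exact conditions for right-continuous, locally bounded schedules.

1. For the architecture of [5], Theorem 1 replaces strong activity by a condition that is necessary and sufficient for each fixed set of VSP subcontrollers. It also gives the optimal indices, which can exceed those of [5] by an arbitrarily large factor.
2. Theorem 2 finds all bounded input and output scheduling matrices that preserve VSP for all VSP subcontrollers.
3. Theorem 3 gives an exact linear matrix inequality (LMI) for the problem of [6], without pseudo-commutativity or sign conditions. Each subcontroller class must contain a static gain. Either the bias must be uniform over the classes, or the schedule must be recurrent.
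4. Theorem 4 shows that the LMI is tight within the sharp factor $\pi/4$ for linear time-invariant (LTI) conic subcontrollers. It assumes a periodic schedule, no identically zero input scheduling matrix, and a target supply rate with $Q\preceq0$.
5. Theorem 5 finds all bounded schedules for which the loop is stable with every passive plant and all VSP subcontrollers, time-varying ones included.

Section II fixes notation, and Section III describes the architecture. The theorems are proved in Section IV and applied in Section V. Section VI concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm and its induced matrix norm are written $|\cdot|$, the identity matrix is $I$, and $\mathrm j=\sqrt{-1}$. The space $\mathcal L_{2e}$ consists of the locally square-integrable signals on $[0,\infty)$. Further, $\langle u,y\rangle_T=\int_0^Tu^\top y\,dt$ and $\|u\|_T^2=\langle u,u\rangle_T$, and $\|\cdot\|$ is the $\mathcal L_2$ norm. Systems are causal maps on $\mathcal L_{2e}$. LTI systems are real, finite-dimensional, stable, and initially at rest.

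### B. Definitions

**Definition 1 (Dissipativity).** Let $w(u,y)=y^\top Qy+2y^\top Su+u^\top Ru$ with $Q,R$ symmetric. A system $\mathcal G$ is *$w$-dissipative with bias* $\beta\le0$ if
$$\int_0^Tw(u,\mathcal Gu)\,dt\ge\beta,\qquad\forall u\in\mathcal L_{2e},\ \forall T\ge0 .$$
It is *$w$-dissipative* if this holds for some $\beta$.

**Definition 2 (Passivity indices).** A square system has *indices* $(\delta,\varepsilon)$ if it is dissipative for $w=u^\top y-\delta|u|^2-\varepsilon|y|^2$. It is *passive* if it has indices $(0,0)$. It is *input strictly passive* (ISP), *output strictly passive* (OSP), or VSP if it has indices $(\delta,0)$, $(0,\varepsilon)$, or $(\delta,\varepsilon)$, respectively, for some $\delta,\varepsilon>0$.

**Definition 3 (Multiplier).** A *multiplier* on $[t_0,\infty)$ is a nonincreasing function $\lambda:[t_0,\infty)\to[0,\infty)$.

## III. Problem Formulation

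### A. Matrix-Gain-Scheduling Architecture

Subcontrollers $y_i=\mathcal G_iu_i$, $i=1,\dots,N$, form the gain-scheduled controller $y_c=\bar{\mathcal G}u_c$ through
$$u_i(t)=\Phi_i(t)u_c(t),\qquad y_c(t)=\sum_i\Psi_i(t)y_i(t).\tag{1}$$
The matrices may be rectangular. The *schedule* $(\Phi_i,\Psi_i)_{i=1}^N$ is always assumed right-continuous and bounded on finite intervals. The architecture of [5] is the special case
$$\Psi_i(t)=\alpha_i\Phi_i^\top(t),\qquad\alpha_i>0\text{ constant}.\tag{2}$$

When $\mathcal G_i$ is VSP with indices $(\delta_i,\varepsilon_i)$ and bias $\beta_i$, it is assumed that $4\delta_i\varepsilon_i<1$. This can be arranged by decreasing an index. Set
$$c_i=\frac1{2\varepsilon_i},\quad r_i=c_i\sqrt{1-4\delta_i\varepsilon_i},\quad a_i=c_i-r_i>0,\quad b_i=c_i+r_i .$$
With $z_i=y_i-c_iu_i$, the supply rate takes the conic form
$$u_i^\top y_i-\delta_i|u_i|^2-\varepsilon_i|y_i|^2=\varepsilon_i\big(r_i^2|u_i|^2-|z_i|^2\big).\tag{3}$$
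Hence, with $\gamma=\max_ib_i$ and $\kappa=\max_i\sqrt{-\beta_i/\varepsilon_i}$,
$$\|z_i\|_T\le r_i\|u_i\|_T+\kappa,\qquad\|y_i\|_T\le\gamma\|u_i\|_T+\kappa.\tag{4}$$

### B. Scheduling Matrix Properties

Let $W(t)=\sum_i\Psi_i(t)\Phi_i(t)$. Under (2), $W=\sum_i\alpha_i\Phi_i^\top\Phi_i$. The *limit set* $\Omega$ consists of all limits of the schedule along sequences $t_k\to\infty$.

**Definition 4.** The schedule is

- *bounded* if $|\Phi_i(t)|,|\Psi_i(t)|\le M$ for some $M$ and all $i,t$;
- *jointly active* if $u^\top W(t)u\ge\nu|u|^2$ for some $\nu>0$ and all $u,t$;
- *recurrent* if each of its values lies in $\Omega$, as is the case for a periodic schedule.

Joint activity allows every $\Phi_i$ to be rank deficient at all times.

The next fact is classical in the study of time-varying gains; compare [12].

**Lemma 1.** If $f$ is locally integrable, $\int_0^Tf\,dt\ge\beta$ for all $T\ge0$, and $\lambda$ is a multiplier on $[0,\infty)$, then $\int_0^T\lambda f\,dt\ge\lambda(0)\beta$ for all $T\ge0$.

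*Proof.* By Fubini's theorem, $\int_0^T\lambda f\,dt=\int_0^{\lambda(0)}\int_{\{t\le T:\lambda(t)>s\}}f\,dt\,ds$. Each inner domain is an interval starting at $0$. ∎

## IV. Main Contribution

### A. Passivity Properties of the Gain-Scheduled Controller

For architecture (2) with VSP subcontrollers, define
$$A(t)=\sum_i\alpha_ia_i\Phi_i^\top\Phi_i,\qquad B(t)=\sum_i\alpha_ib_i\Phi_i^\top\Phi_i,$$
and let $a=\inf_t\lambda_{\min}(A(t))$ and $b=\sup_t\lambda_{\max}(B(t))$. The schedule is jointly active exactly when $a>0$, and bounded exactly when $b<\infty$.

**Theorem 1.** Consider architecture (2).

(i) For any fixed VSP subcontrollers, $\bar{\mathcal G}$ is ISP if and only if the schedule is jointly active, OSP if and only if it is bounded, and VSP if and only if it is both.

(ii) Let the schedule be bounded and let $\delta,\varepsilon\ge0$. Then $\bar{\mathcal G}$ has indices $(\delta,\varepsilon)$ for all subcontrollers with indices $(\delta_i,\varepsilon_i)$ if and only if
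$$\delta+\varepsilon a^2\le a\quad\text{and}\quad\delta+\varepsilon b^2\le b.\tag{5}$$
In particular, if $b>0$, then $\bar{\mathcal G}$ has indices $\big(\tfrac{ab}{a+b},\tfrac1{a+b}\big)$.

*Proof.* Let $\sigma=\sum_i\alpha_i(r_i^2|u_i|^2-|z_i|^2)/r_i$. By (3), $\int_0^T\sigma\,dt$ is bounded below, uniformly in $u_c$ and $T$. Since $2u_i^\top z_i\ge-r_i|u_i|^2-|z_i|^2/r_i$,
$$u_c^\top y_c=\sum_i\alpha_i\big(c_i|u_i|^2+u_i^\top z_i\big)\ge u_c^\top Au_c+\sigma/2 .$$
Thus $\bar{\mathcal G}$ has indices $(a,0)$, whether or not the schedule is bounded.

Now let (5) hold with $\varepsilon>0$. The roots $c\pm r$ of $\varepsilon k^2-k+\delta$ are real, $c=1/(2\varepsilon)$, and
$$(c-r)I\preceq A\preceq B\preceq(c+r)I .$$
Here $r>0$, since $A=B$ forces $A=0\ne cI$. Put $D=(B-A)/2=\sum_i\alpha_ir_i\Phi_i^\top\Phi_i$ and $C=(A+B)/2-cI$. Then $\pm C\preceq rI-D$. Applying these two bounds to $u_c+v$ and $u_c-v$ gives, for any vector $v$,
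$$2v^\top Cu_c\le u_c^\top(rI-D)u_c+v^\top(rI-D)v .$$
Young's inequality gives
$$2\sum_i\alpha_i(\Phi_iv)^\top z_i\le v^\top Dv+\sum_i\alpha_i|z_i|^2/r_i=v^\top Dv+u_c^\top Du_c-\sigma .$$
Because $y_c-cu_c=Cu_c+\sum_i\alpha_i\Phi_i^\top z_i$, adding these yields $2v^\top(y_c-cu_c)\le r|u_c|^2+r|v|^2-\sigma$. The choice $v=(y_c-cu_c)/r$ results in
$$u_c^\top y_c-\delta|u_c|^2-\varepsilon|y_c|^2=\varepsilon\big(r^2|u_c|^2-|y_c-cu_c|^2\big)\ge\varepsilon r\sigma .$$
This proves sufficiency in (ii), and with it the remaining sufficiency claims in (i).

For necessity in (ii), the static gains $\mathcal G_i=a_iI$ have the required indices and give $y_c=A(t)u_c$. Scaling the input removes the bias. Inputs supported on short intervals $[t,t+h]$ then show that $\delta+\varepsilon k^2\le k$ for every eigenvalue $k$ of $A(t)$, and hence for $k=a$. The gains $b_iI$ give the inequality for $k=b$.

For necessity in (i), (4) implies
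$$\langle u_c,Au_c\rangle_T-\kappa\sum_i\alpha_i\|u_i\|_T\le\langle u_c,y_c\rangle_T\le\langle u_c,Bu_c\rangle_T+\kappa\sum_i\alpha_i\|u_i\|_T .$$
The $\kappa$ terms and the bias are negligible for large multiples of a fixed input. If $\bar{\mathcal G}$ is ISP with index $\delta$, it follows that $B(t)\succeq\delta I$ for all $t$, which implies joint activity. If $\bar{\mathcal G}$ is OSP with index $\varepsilon$ and bias $\beta$, then
$$2\langle u_c,y_c\rangle_T\le\|u_c\|_T^2/\varepsilon+\varepsilon\|y_c\|_T^2\le\|u_c\|_T^2/\varepsilon+\langle u_c,y_c\rangle_T-\beta .$$
Therefore $A(t)\preceq I/\varepsilon$ for all $t$, and the schedule is bounded. ∎

The next theorem shows how far the structure (2) can be relaxed.

**Theorem 2.** For architecture (1) with a bounded schedule, the following are equivalent.

(a) $\bar{\mathcal G}$ is VSP for all VSP subcontrollers.

(b) $\bar{\mathcal G}$ is VSP for all LTI VSP subcontrollers with at most one state.

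(c) The schedule is jointly active, and there are nonincreasing functions $\alpha_i:[0,\infty)\to[0,\infty]$ such that $\Psi_i(t)=\alpha_i(t)\Phi_i^\top(t)$ where $\alpha_i(t)<\infty$, and $\Phi_i(t)=0$ where $\alpha_i(t)=\infty$.

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* Taking every $\mathcal G_i=I$ gives joint activity. Next, fix $i$ and a vector $v$. Let $\mathcal G_i$ have transfer matrix $\eta I+vv^\top/(s+\eta)$ with $\eta>0$, and let the other subcontrollers be $\eta I$. Then $\bar{\mathcal G}$ is linear and passive, so it is passive with zero bias. Letting $\eta\to0$,
$$\int_0^Tu_c^\top(t)\Psi_i(t)v\int_0^tv^\top\Phi_i(t')u_c(t')\,dt'\,dt\ge0 .$$
For $t_1<t_2$, take $u_c=\xi_k/h$ on $[t_k,t_k+h)$, $k=1,2$, and zero elsewhere. As $h\to0$,
$$p_1f_1+2p_2f_1+p_2f_2\ge0,\qquad p_k=\xi_k^\top\Psi_i(t_k)v,\quad f_k=\xi_k^\top\Phi_i^\top(t_k)v.\tag{6}$$

With $\xi_2=0$, (6) says that at each time the bilinear forms $p(\xi,v)$ and $f(\xi,v)$ have a nonnegative product. If two linear functionals have a nonnegative product and the second is nonzero, the first is a nonnegative multiple of the second. So on the set $\{f\ne0\}$, the ratio $p/f$ is unchanged when only one argument changes. Any two points $(\xi,v)$ and $(\xi',v')$ of this set are linked through $(\xi,v'')$ and $(\xi',v'')$, where $v''$ is chosen outside two hyperplanes. The ratio is therefore constant. By density, $\Psi_i(t)=\alpha_i(t)\Phi_i^\top(t)$ with $\alpha_i(t)\ge0$ whenever $\Phi_i(t)\ne0$. Put $\alpha_i(t)=\infty$ when $\Phi_i(t)=0\ne\Psi_i(t)$.

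Suppose $\alpha_i(t_1)<\theta<\alpha_i(t_2)$ for some $t_1<t_2$ and some $\theta$. Then $\Phi_i(t_1)\ne0$ and $\Psi_i(t_2)\ne0$, so $v,\xi_1,\xi_2$ can be chosen with $f_1=1$ and $p_2=-\theta$. The left side of (6) is then $\alpha_i(t_1)-2\theta+\theta^2/\alpha_i(t_2)<0$, a contradiction. Thus $\alpha_i$ is nonincreasing where it has been defined. At all other times both matrices vanish. There, let $\alpha_i$ be the supremum of its later defined values, with $\sup\varnothing=0$.

*(c) implies (a).* For $L>0$, let $\lambda_i=\min(\alpha_i,L)$ and $E_i=\Psi_i-\lambda_i\Phi_i^\top$. The matrix $E_i$ vanishes outside the initial interval $\{\alpha_i>L\}$. On that interval, $|E_i|\le M$ and $|\Phi_i|\le M/L$. Consequently,
$$\sum_i\lambda_i\Phi_i^\top\Phi_i=W-\sum_iE_i\Phi_i\succeq(\nu-NM^2/L)I .$$
Let $U=\|u_c\|_T$. Applying (4) on the part of the initial interval that lies in $[0,T]$ gives $\|E_iy_i\|_T\le M(\gamma MU/L+\kappa)$. Now use $u_c^\top y_c=\sum_i(\lambda_iu_i^\top y_i+u_c^\top E_iy_i)$, and apply Lemma 1 to $u_i^\top y_i-\delta_i|u_i|^2$. With $\delta_{\min}=\min_i\delta_i$,
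$$\langle u_c,y_c\rangle_T\ge L\sum_i\beta_i+\Big(\delta_{\min}\nu-\frac{NM^2(\delta_{\min}+\gamma)}L\Big)U^2-NM\kappa U .$$
For large $L$ the coefficient of $U^2$ is positive, so completing the square shows that $\bar{\mathcal G}$ is ISP. Finally, $\|y_c\|_T\le NM(\gamma MU+\kappa)$, and an ISP system with such a gain bound is VSP. ∎

### B. An Exact Dissipativity Test

Two lemmas are needed. The first is an S-procedure for constraints imposed on every horizon. Its proof uses chattering and measure-valued multipliers, both familiar from optimal control [13].

Let $q_0,\dots,q_p$ be quadratic forms in a vector $\zeta$, with right-continuous, locally bounded coefficients. Fix $t_0\ge0$ and *energies* $e_1,\dots,e_p>0$. Call $\zeta\in\mathcal L_2[t_0,T]$ *admissible* if
$$e_i+\int_{t_0}^tq_i(s,\zeta(s))\,ds>0,\qquad t\in[t_0,T],\quad i=1,\dots,p .$$
Let $J\in[0,\infty]$ be the supremum of $-\int_{t_0}^Tq_0\,dt$ over all $T$ and all admissible $\zeta$. An admissible signal remains admissible when it is extended by zero or multiplied by a number in $[0,1]$.

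**Lemma 2.** If $J<\infty$, there are multipliers $\lambda_i$ on $[t_0,\infty)$ with $\sum_ie_i\lambda_i(t_0)\le J$ and
$$q_0(t,\zeta)\ge\sum_{i=1}^p\lambda_i(t)q_i(t,\zeta),\qquad\forall t\ge t_0,\ \forall\zeta.\tag{7}$$

*Proof.* Fix $T$. Map each $\zeta\in\mathcal L_2[t_0,T]$ to
$$F(\zeta)=\Big(\int_{t_0}^Tq_0,\ \Big(t\mapsto\int_{t_0}^tq_i\Big)_{i=1}^p\Big)\in\mathbb R\times C[t_0,T]^p .$$
Let $\mathcal K$ be the closure of the range of $F$. It is a cone, and it is also convex. To see this, divide $[t_0,T]$ into $k$ equal intervals, and let $\chi_k$ be the indicator of the union of the first fraction $\theta$ of each. For integrable $f$, $\int_{t_0}^t(\chi_k-\theta)f\to0$ uniformly in $t$. This is clear for step functions and follows in general by density. Hence
$$F\big(\chi_k\zeta+(1-\chi_k)\zeta'\big)\to\theta F(\zeta)+(1-\theta)F(\zeta') .$$

The open convex set $\mathcal O=\{f:f_0<-J,\ \min_tf_i(t)>-e_i\text{ for all }i\ge1\}$ misses the range of $F$, and therefore misses $\mathcal K$. The Hahn–Banach and Riesz theorems give a nonzero functional
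$$\ell(f)=\mu_0f_0-\sum_{i=1}^p\int f_i\,d\mu_i$$
with $\sup_{\mathcal O}\ell\le\inf_{\mathcal K}\ell$. Since $\mathcal K$ is a cone, the infimum is zero. Since $\ell$ is bounded above on $\mathcal O$, the number $\mu_0$ and the measures $\mu_i$ are nonnegative. Evaluating the supremum gives
$$\sum_{i=1}^pe_i\mu_i([t_0,T])\le\mu_0J .$$
If $\mu_0=0$, this forces $\ell=0$. So normalize $\mu_0=1$, and set $\lambda_i^T(t)=\mu_i([t,T])$ for $t\le T$ and zero afterward. By Fubini's theorem, $\ell(F(\zeta))\ge0$ reads $\int_{t_0}^T(q_0-\sum_i\lambda_i^Tq_i)\,dt\ge0$. As $\zeta$ is arbitrary, the $\lambda_i^T$ satisfy (7) for almost every $t\le T$.

These functions are nonincreasing and bounded by $J/e_i$. By Helly's selection theorem they converge pointwise along some sequence $T\to\infty$. The limits satisfy the bound at $t_0$, and they satisfy (7) almost everywhere. Their right-continuous versions keep the bound and satisfy (7) everywhere. ∎

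The second lemma realizes an admissible trajectory by a system with one state. It adapts the energy-tank idea [14] to general supply rates.

**Lemma 3.** Suppose some static gain $K$ satisfies $w(u,Ku)\ge0$ for all $u$. Let $e>0$ and $u^\circ,y^\circ\in\mathcal L_{2e}$ satisfy $e+\int_0^tw(u^\circ,y^\circ)\,ds>0$ for all $t$. Then some first-order linear time-varying (LTV) system, started from the state $\sqrt e$, is $w$-dissipative with bias $-e$ and maps $u^\circ$ to $y^\circ$.

*Proof.* Write $w(u,Ku)=u^\top Pu$ with $P\succeq0$. Define
$$x^\circ(t)=\Big(e+\int_0^tw(u^\circ,y^\circ)\,ds\Big)^{1/2},\qquad g=\frac{u^\circ}{x^\circ},\qquad h=\frac{y^\circ-Ku^\circ}{x^\circ},$$
and consider
$$\dot x=\tfrac12(h^\top Qh-g^\top Pg)x+\big(h^\top(QK+S)+g^\top P\big)u,\qquad y=hx+Ku .$$
Since $g,h\in\mathcal L_{2e}$, every $u\in\mathcal L_{2e}$ produces a unique solution with $x(0)=\sqrt e$, and $y\in\mathcal L_{2e}$. Expanding $w(u,y)$ shows that $2x$ times the right side of the state equation equals
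$$w(u,y)-(u-gx)^\top P(u-gx).$$
Thus $\frac d{dt}x^2\le w(u,y)$, which gives dissipativity with bias $-e$. At $(u,x)=(u^\circ,x^\circ)$ the output is $y^\circ$, and the displayed expression is $w(u^\circ,y^\circ)=2x^\circ\dot x^\circ$. Hence $x^\circ$ is the solution for the input $u^\circ$. ∎

Let $w_i$ and $w$ have matrices $(Q_i,S_i,R_i)$ and $(Q,S,R)$. Consider the condition
$$w\Big(u,\sum_i\Psi_i(t)y_i\Big)\ge\sum_i\lambda_i(t)\,w_i\big(\Phi_i(t)u,y_i\big),\qquad\forall t\ge0,\ \forall u,y_1,\dots,y_N.\tag{8}$$
With $\Psi=[\Psi_1\ \cdots\ \Psi_N]$, it is the LMI
$$\begin{bmatrix}R-\sum_i\lambda_i\Phi_i^\top R_i\Phi_i&\ast\\ \Psi^\top S-\operatorname{col}(\lambda_iS_i\Phi_i)&\Psi^\top Q\Psi-\operatorname{diag}(\lambda_iQ_i)\end{bmatrix}\succeq0 .$$

**Theorem 3.** Consider architecture (1). Suppose each $w_i$ admits a static gain $K_i$ with $w_i(u,K_iu)\ge0$ for all $u$.

(i) Fix $\beta_i<0$ and $\beta\le0$. Then $\bar{\mathcal G}$ is $w$-dissipative with bias $\beta$ for all $w_i$-dissipative subcontrollers with biases $\beta_i$ if and only if (8) holds for multipliers with $\sum_i\lambda_i(0)\beta_i\ge\beta$.

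(ii) Let the schedule be recurrent. Then $\bar{\mathcal G}$ is $w$-dissipative for all $w_i$-dissipative subcontrollers, with a bias that may depend on them, if and only if (8) holds with constants $\lambda_i\ge0$.

In both parts, necessity already follows from first-order LTV subcontrollers.

*Proof.* Sufficiency follows by integrating (8) and using Lemma 1. For necessity, take $\zeta=(u_c,y_1,\dots,y_N)$, $q_0=w(u_c,y_c)$, and $q_i=w_i(u_i,y_i)$, with $u_i$ and $y_c$ given by (1).

(i) Let $t_0=0$ and $e_i=-\beta_i$. By Lemma 3, every admissible $\zeta$, extended by zero, is produced by subcontrollers with biases $\beta_i$. Therefore $J\le-\beta$, and Lemma 2 applies.

(ii) Suppose $J=\infty$ for every starting time and all energies. Start at $t_0=0$ with unit energies. Given an admissible $\zeta$ on $[0,t_k]$, the remaining energies $1+\int_0^{t_k}q_i\,dt$ are positive. So $\zeta$ has an admissible extension to some $t_{k+1}\ge t_k+1$ with $\int_0^{t_{k+1}}q_0\,dt\le-k$. Lemma 3, applied to the resulting signal on $[0,\infty)$, gives one set of subcontrollers for which $\bar{\mathcal G}$ is not $w$-dissipative. This is a contradiction.

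Hence Lemma 2 provides multipliers on some half-line. They converge as $t\to\infty$, and their limits satisfy the inequality in (8) at every point of $\Omega$. By recurrence, $\Omega$ contains all values of the schedule. ∎

### C. Linear Time-Invariant Subcontrollers

Subcontrollers are often LTI, and (8) need not be necessary for that smaller class. For constant data, the complex matrix cube theorem [15] bounds this kind of gap by $4/\pi$ using Gaussian randomization. The same constant is obtained below for periodic schedules, which couple different frequencies. The Gaussian estimate used is of the type found in [15], [16].

**Lemma 4.** If the random vectors $f,f'$ are complex-linear functions of finitely many independent standard complex Gaussian variables, then
$$\mathbb E|f||f'|\ge\tfrac\pi4\big(\mathbb E|f|^2\,\mathbb E|f'|^2\big)^{1/2}.$$

*Proof.* First take scalars of unit variance. After a phase rotation, their correlation is some $\theta\in[0,1]$. They are then distributed as $\sqrt\theta g_0+\sqrt{1-\theta}g_k$, $k=1,2$, with $g_0,g_1,g_2$ independent standard complex Gaussians. Conditioning on $g_0$ and applying Jensen's inequality gives $\mathbb E|f||f'|\ge(\mathbb E|f|)^2=\pi/4$.

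For vectors, normalize $\mathbb E|f|^2=\mathbb E|f'|^2=1$, and let $s_k,s_l'$ be the standard deviations of the components. By the Cauchy–Schwarz inequality, $|f||f'|\ge\sum_{k,l}s_ks_l'|f_k||f_l'|$. The scalar case bounds the expectation of this sum below by $\frac\pi4\sum_{k,l}s_k^2s_l'^2=\frac\pi4$. ∎

**Theorem 4.** Let the schedule be periodic, with no $\Phi_i$ identically zero, and let $Q\preceq0$. Fix matrices $K_i$ and radii $r_i>0$. Suppose $\bar{\mathcal G}$ is $w$-dissipative for all LTI subcontrollers with $\|\mathcal G_i-K_i\|_{\mathcal H_\infty}\le r_i$. Then (8) holds with constant multipliers for
$$w_i(u,y)=\big(\tfrac\pi4r_i\big)^2|u|^2-|y-K_iu|^2.\tag{9}$$
The constant $\pi/4$ cannot be increased, even for constant schedules, single-input single-output VSP subcontrollers, and $w=u^\top y$.

*Proof.* Write $Q=-L^\top L$ and $z_i=y_i-K_iu_i$. Introduce an auxiliary signal $v$, and let $\xi=(u_c,v)$. Define $X_i\xi=r_i\Phi_iu_c$ and $Y_i\xi=\Psi_i^\top(Su_c+L^\top v)$. For a periodic symmetric matrix $H(t)$,
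$$w(u_c,y_c)+|v+Ly_c|^2=\xi^\top H\xi+2\sum_i(Y_i\xi)^\top z_i.\tag{10}$$
The LTI subcontrollers correspond to $z_i=\Delta_iX_i\xi$ with $\|\Delta_i\|_{\mathcal H_\infty}\le1$.

*Step 1: Steady state.* Let $\tau$ be a period and let $\omega_k=(2\pi k+\pi/2)/\tau$, $k\in\mathbb Z$. The numbers $|\omega_k|$ are distinct and nonzero. Denote by $\hat f(k)$ the coefficients of $f$ in the orthonormal basis $\tau^{-1/2}e^{\mathrm j\omega_kt}$ of $\mathcal L_2[0,\tau]$.

Extend a complex $\xi\in\mathcal L_2[0,\tau]$ by $\xi(t+\tau)=\mathrm j\xi(t)$. Up to an exponentially decaying transient, $z_i$ obeys the same relation and has coefficients $\Delta_i(\mathrm j\omega_k)\widehat{X_i\xi}(k)$. Apply dissipativity and (10) to the real and imaginary parts of $\xi$, add, and average over many periods. This gives
$$\int_0^\tau\xi^*H\xi\,dt+2\operatorname{Re}\sum_{i,k}\widehat{Y_i\xi}(k)^*\Delta_i(\mathrm j\omega_k)\widehat{X_i\xi}(k)\ge0.\tag{11}$$

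Given finitely many complex matrices $M_k$ with $|M_k|<1$, consider
$$\Delta^\eta(s)=\sum_k\frac{\eta s}{s^2+\eta s+\omega_k^2}\Big(\operatorname{Re}M_k+\operatorname{sgn}(\omega_k)\frac{s-|\omega_k|}{s+|\omega_k|}\operatorname{Im}M_k\Big),\qquad\eta>0 .$$
On the imaginary axis, the first factor has modulus at most one and equals one at $\pm\mathrm j\omega_k$. As $\eta\to0$, it tends to zero uniformly outside any neighborhood of those two points. The second factor is bounded and equals $M_k$ at $\mathrm j\omega_k$. Hence $\|\Delta^\eta\|_{\mathcal H_\infty}\le1$ for small $\eta$. Moreover, $\Delta^\eta(\mathrm j\omega_k)$ tends to $M_k$ for the selected indices and to zero for all others.

For each $i$, choose $M_k$ of rank one and norm close to one, mapping $\widehat{X_i\xi}(k)$ in the direction of $-\widehat{Y_i\xi}(k)$. Take $M_k=0$ if either vector vanishes. Dominated convergence in (11) yields
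$$\int_0^\tau\xi^*H\xi\,dt\ge2\sum_{i,k}|\widehat{X_i\xi}(k)|\,|\widehat{Y_i\xi}(k)|.\tag{12}$$

*Step 2: Random modulation.* Apply (12) to $g\xi$, where $g(t)=m^{-1/2}\sum_{l=1}^mg_le^{2\pi\mathrm jlt/\tau}$ and the $g_l$ are independent standard complex Gaussians. Then $\mathbb E|g(t)|^2=1$ and $\widehat{gf}(k)=m^{-1/2}\sum_lg_l\hat f(k-l)$. For each of the $m-2k_0$ indices $k_0<k\le m-k_0$,
$$\mathbb E|\widehat{gf}(k)|^2\ge\frac1m\sum_{|l|\le k_0}|\hat f(l)|^2 .$$
Take expectations and use Lemma 4. Letting $m\to\infty$ and then $k_0\to\infty$ gives
$$\int\xi^\top H\xi\,dt\ge\frac\pi2\sum_i\|X_i\xi\|\,\|Y_i\xi\|\tag{13}$$
for real $\xi$ supported in $[0,\tau]$. Every multiple of $\tau$ is a period, so (13) holds for all compactly supported $\xi\in\mathcal L_2$.

*Step 3: Arbitrary subcontrollers.* Let the subcontrollers be dissipative for (9), with biases $\beta_i$. Since no $\Phi_i$ is identically zero, some compactly supported $\xi_0$ has $(\pi/4)^2\|X_i\xi_0\|^2\ge-\beta_i$ for all $i$.

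Given $u_c$ and $T$, let $\xi=(u_c,-Ly_c)$ on $[0,T]$. After $T$, let $\xi$ be $\xi_0$ delayed by a multiple of $\tau$ exceeding $T$. Then $\|z_i\|_T\le\frac\pi4\|X_i\xi\|$. By (10) and (13),
$$\int_0^Tw\,dt\ge\int_0^T\xi^\top H\xi\,dt-\frac\pi2\sum_i\|X_i\xi\|\,\|Y_i\xi\|\ge-\int\xi_0^\top H\xi_0\,dt .$$
The right side does not depend on $u_c$ or $T$. Thus $\bar{\mathcal G}$ is $w$-dissipative, and Theorem 3(ii) provides the multipliers.

*Step 4: Sharpness.* The example is modeled on the Gaussian extremal example for the little Grothendieck inequality [16]. Let $p,q,p_i,q_i$ be independent standard Gaussian vectors in $\mathbb R^n$. For $\eta>0$, put $\theta=\pi/4+2\eta$ and
$$\Phi_i=p_i^\top,\qquad\Psi_i=(q_i+\eta p_i)/N,\qquad K_i=\theta/\eta,\qquad r_i=1 .$$
Since $K_i>r_i$, the subcontrollers are VSP. Almost surely, $D=\sum_i\Psi_iK_i\Phi_i\to\theta I$ as $N\to\infty$.

For a unit vector $\xi\in\mathbb C^n$, $|p^\top\xi|^2$ is distributed as $sg_1^2+(1-s)g_2^2$ for some $s\in[0,1]$, with $g_1,g_2$ independent standard real Gaussians. The mean of its square root is concave in $s$ and symmetric about $s=1/2$. Hence $\mathbb E|p^\top\xi|\le\sqrt\pi/2$. By the uniform law of large numbers on the unit sphere,
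$$\sum_i|\Psi_i^\top\xi||\Phi_i\xi|\to\mathbb E\,|(q+\eta p)^\top\xi||p^\top\xi|\le\pi/4+\eta<\theta$$
uniformly in $\xi$, almost surely. For large $N$, therefore, $\bar{\mathcal G}$ is positive real for all the LTI subcontrollers in question.

Now suppose (8) holds for $w=u^\top y$, with $\pi/4$ replaced by $\rho$ in (9). Substitute $z_i=-\rho|\Phi_i|\Psi_i^\top u/|\Psi_i|$, and sum over $u$ in an orthonormal basis. The right side of (8) sums to zero, leaving
$$\rho\le\frac{\operatorname{tr}D}{\sum_i|\Phi_i||\Psi_i|}\xrightarrow[N\to\infty]{}\frac{\theta n}{\mathbb E|p||q+\eta p|}\le\frac\theta{(\mathbb E|p|)^2/n-\eta}$$
for small $\eta$. The last expression tends to $\pi/4$ as $n\to\infty$ and $\eta\to0$. ∎

### D. Closed-Loop Stability

Connect $\bar{\mathcal G}$ to a plant $y_0=\mathcal G_0u_0$ by $u_0=d_1-y_c$ and $u_c=d_2+y_0$. Call the loop *stable* if, whenever $d_1,d_2\in\mathcal L_2$, every solution in $\mathcal L_{2e}$ has $u_c,y_c\in\mathcal L_2$.

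**Theorem 5.** Consider architecture (1) with a bounded schedule. The loop is stable for every passive plant and all VSP subcontrollers if and only if both of the following hold.

(a) $\liminf_{t\to\infty}\lambda_{\min}(W(t)+W^\top(t))>0$.

(b) For each $i$, either $\Phi_i(t)\to0$, or $\Psi_i(t)-\alpha_i\Phi_i^\top(t)\to0$ for some constant $\alpha_i\ge0$.

*Proof.* *Sufficiency.* Put $\alpha_i=0$ when $\Phi_i\to0$, and let $E_i=\Psi_i-\alpha_i\Phi_i^\top$. There is $\nu>0$ with the following property. For any $\eta>0$ and large enough $t_0$, $u^\top W(t)u\ge\nu|u|^2$ for $t\ge t_0$, and
$$\sup_{t\ge t_0}|E_i(t)|\cdot\sup_{t\ge t_0}|\Phi_i(t)|\le\eta\quad\text{for all }i .$$
Fix a solution, and let $U^2=\int_{t_0}^T|u_c|^2dt$. Below, $O(1+U)$ has a constant independent of $T$. The identity $u_c^\top y_c=\sum_i(\alpha_iu_i^\top y_i+u_c^\top E_iy_i)$, the ISP property of the subcontrollers, and (4) give
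$$\langle u_c,y_c\rangle_T\ge\big(\delta_{\min}(\nu-N\eta)-N\gamma\eta\big)U^2-O(1+U).$$
Passivity of the plant, with bias $\beta_0$, gives
$$\langle u_c,y_c\rangle_T\le\langle d_1,u_c\rangle_T+\langle d_2,y_c\rangle_T-\langle d_1,d_2\rangle_T-\beta_0=O(1+U).$$
For small $\eta$, these inequalities bound $U$ uniformly in $T$. So $u_c\in\mathcal L_2$, and $y_c\in\mathcal L_2$ by (4).

*Necessity.* Fix an integer $m\ge2$, and let $w^m(u,y)=u^\top y-(|u|^2+|y|^2)/m$, so that $w^m(u,u)\ge0$. All loop signals are memoryless linear functions of $\zeta=(d_1,d_2,u_c,y_1,\dots,y_N)$. In Lemma 2, take
$$q_i=w^m(u_i,y_i),\qquad q_{N+1}=u_0^\top y_0,\qquad q_0=4^k\big(|d_1|^2+|d_2|^2\big)-|u_c|^2 .$$

Suppose $J=\infty$ for every $k$, every starting time, and all energies. As in Theorem 3(ii), concatenate admissible pieces of length at least one. Choose the $k$th piece with $\int q_0\,dt\le-1$, and scale it down so that $\int|u_c|^2dt=1$ on it. The disturbance energy on that piece is then at most $4^{-k}$. The resulting signal has $d_1,d_2\in\mathcal L_2$ and $u_c\notin\mathcal L_2$. Lemma 3, with $K=0$ for the plant and $K=I$ for the subcontrollers, realizes it by a passive plant and VSP subcontrollers. This contradicts stability.

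Hence (7) holds for some $k$ and $t_0$. Set $d_1=d_2=0$ and let $t\to\infty$. There are constants $\lambda_i\ge0$ such that, at every point of $\Omega$,
$$\lambda_{N+1}u^\top\sum_i\Psi_iy_i\ge|u|^2+\sum_{i=1}^N\lambda_iw^m(\Phi_iu,y_i).$$
The set $\Omega$ is nonempty because the schedule is bounded. Taking every $y_i=\Phi_iu$ shows that $\lambda_{N+1}>0$ and $u^\top Wu\ge|u|^2/\lambda_{N+1}$ on $\Omega$. This proves (a).

Now fix $i$, and take $y_l=\Phi_lu$ only for $l\ne i$. With $\mu_m=\lambda_i/\lambda_{N+1}$,
$$NM^2|u|^2+u^\top\Psi_iy_i\ge\mu_m\,w^m(\Phi_iu,y_i)\quad\text{on }\Omega .$$
Along a subsequence $m\to\infty$, $\mu_m\to\alpha_i\in[0,\infty]$. If $\alpha_i<\infty$, then $NM^2|u|^2+u^\top(\Psi_i-\alpha_i\Phi_i^\top)y_i\ge0$ for all $u,y_i$, so $\Psi_i=\alpha_i\Phi_i^\top$ on $\Omega$. If $\alpha_i=\infty$, division by $\mu_m$ gives $u^\top\Phi_i^\top y_i\le0$ for all $u,y_i$, so $\Phi_i=0$ on $\Omega$. Since the schedule is bounded, (b) follows. ∎

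### E. Discussion

The VSP indices obtained in [5] are $(\hat\delta/2,\bar\varepsilon/2)$, where
$$\hat\delta=\min_i(\alpha_i\delta_i)\,\inf_t\sum_i\lambda_{\min}(\Phi_i^\top\Phi_i),\qquad\bar\varepsilon=\frac{\min_i(\alpha_i\varepsilon_i)}{(\max_i\alpha_i)^2\sup_t\lambda_{\max}\big(\sum_i\Phi_i^\top\Phi_i\big)} .$$
The extrema in [5] are taken over $[0,T]$, and its hypotheses must be read as uniform in $T$. For example, the scalar schedule $\Phi_1=e^{-t}$ has full rank at all times, but by Theorem 1 it gives no ISP controller. With the uniform reading, Theorem 1 contains the VSP result of [5]. Since $a_i>\delta_i$ and $b_i<1/\varepsilon_i$, one has $a\ge\hat\delta$ and $b\le1/\bar\varepsilon$. Therefore
$$\frac{ab}{a+b}\ge\frac{\hat\delta}2,\qquad\frac1{a+b}\ge\frac{\bar\varepsilon}2 .$$

The guarantees in [6] use only the supply rates of the subsystems, and their bias is a weighted sum of the subsystem biases. By Theorem 3(i), every guarantee of this kind is certified by (8), provided the classes contain static gains. The passive, ISP, OSP, VSP, finite-gain, and conic classes all do.

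The sufficiency proofs apply trajectory by trajectory. They therefore cover schedules that depend on the plant state, as long as the hypotheses hold along every trajectory with the same constants. The necessity statements concern prescribed functions of time. Necessity in Theorem 5 uses time-varying plants and subcontrollers, so weaker conditions may suffice for one particular plant.

## V. Application Example

### A. Plant and Scheduling Matrices

A rigid two-link robot with a proportional prewrap is passive from joint torques to joint rates [5]. Take two subcontrollers with indices $(0.9,0.1)$, so that $[a_i,b_i]=[1,9]$. Let $\Gamma(t)$ be any planar rotation, for instance through the elbow angle. For $0\le\eta\le1$, use (2) with
$$\Phi_1=\operatorname{diag}(1,\eta)\,\Gamma,\qquad\Phi_2=\operatorname{diag}(\eta,1)\,\Gamma,\qquad\alpha_1=\alpha_2=\frac1{1+\eta^2}.$$
For small $\eta$, each subcontroller acts mainly along one moving direction.

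### B. Comparison

Here $W=I$, so $a=1$ and $b=9$ for every $\eta$. The formulas of [5] give $\hat\delta=1.8\eta^2/(1+\eta^2)$ and $\bar\varepsilon=0.1$. An ISP index $\delta$ bounds the closed-loop gain from a torque disturbance to the joint rates by $1/\delta$. The resulting guarantees are listed below.

| $\eta$ | VSP indices, [5] | Gain bound, [5] | VSP indices, Theorem 1 | Gain bound, Theorem 1 |
|---|---|---|---|---|
| $1$ | $(0.45,\ 0.05)$ | $1.11$ | $(0.9,\ 0.1)$ | $1$ |
| $0.1$ | $(0.0089,\ 0.05)$ | $56.1$ | $(0.9,\ 0.1)$ | $1$ |
| $0$ | not applicable | none | $(0.9,\ 0.1)$ | $1$ |

### C. Output Switching

Suppose instead that $N$ subcontrollers with conic center $cI$ and radius $r$ all receive $u_c$, and that their outputs are selected in periodic rotation. That is, $\Phi_i=I$ and $\Psi_i=s_i(t)I$, with $s_i\in\{0,1\}$ and $\sum_is_i=1$. For $w=u^\top y$ and $w_i=r^2|u|^2-|y-cu|^2$, minimizing over the $y_i$ reduces (8) with constant multipliers to
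$$c\ge r^2\sum_i\lambda_i+\frac1{4\lambda_l},\qquad l=1,\dots,N .$$
Equal multipliers are optimal. By Theorem 3(ii), passivity is guaranteed exactly when $r\sqrt N\le c$.

For three subcontrollers in the sector $[1,9]$, $c=5$ and $r=4$. The test fails even at the reduced radius $\pi r/4=\pi$, because $\pi\sqrt3>5$. By Theorem 4, for every switching period, however long, some LTI subcontrollers in this sector make $\bar{\mathcal G}$ nonpassive. Switching the inputs as well, with $\Phi_i=\Psi_i=s_iI$, restores the indices $(0.9,0.1)$ by Theorem 1.

## VI. Closing Remarks

In the architecture of [5], VSP is preserved exactly when the schedule is bounded and jointly active, and two extreme eigenvalues determine all guaranteed indices. For bounded schedules, the only further freedom compatible with all VSP subcontrollers is to let the gains $\alpha_i$ be nonincreasing functions with values in $[0,\infty]$. When the supply rates are known, the LMI (8) is exact under the hypotheses of Theorem 3. Under those of Theorem 4, it is tight within $\pi/4$ for LTI subcontrollers. The corresponding LTI gap for nonperiodic schedules is not determined here.

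## References

[1] C. J. Damaren, "Gain-scheduled SPR controllers for nonlinear flexible systems," *J. Dyn. Syst. Meas. Control*, vol. 118, no. 4, pp. 698–703, 1996.

[2] J. R. Forbes and C. J. Damaren, "Design of gain-scheduled strictly positive real controllers using numerical optimization for flexible robotic systems," *J. Dyn. Syst. Meas. Control*, vol. 132, no. 3, 2010.

[3] J. Brown and R. Caverly, "Conic gain-scheduled control of an aeroelastic airfoil," *AIAA SciTech Forum*, 2021.

[4] L. Anderson, R. J. Caverly, and A. Lamperski, "Gain-scheduled QSR-dissipative systems: An input-output approach," *American Control Conference*, pp. 2417–2423, 2023.

[5] S. Moalemi and J. R. Forbes, "Passivity-based gain-scheduled control with scheduling matrices," arXiv:2408.06476, 2024.

[6] S. Moalemi and J. R. Forbes, "Matrix-scheduling of QSR-dissipative systems," *IEEE Trans. Autom. Control*, pp. 5286–5300, 2025; arXiv:2411.12955.

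[7] P. J. Moylan and D. J. Hill, "Stability criteria for large-scale systems," *IEEE Trans. Autom. Control*, vol. 23, no. 2, 1978.

[8] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, no. 3, 1993.

[9] L. Su, P. Seiler, J. Carrasco, and S. Z. Khong, "On the necessity and sufficiency of discrete-time O'Shea–Zames–Falb multipliers," arXiv:2112.07456.

[10] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148.

[11] S. Z. Khong and C.-Y. Kao, "Converse theorems for integral quadratic constraints," arXiv:1905.10600.

[12] M. Freedman and G. Zames, "Logarithmic variation criteria for the stability of systems with time-varying gains," *SIAM J. Control*, vol. 6, no. 3, 1968.

[13] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

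[14] V. Duindam and S. Stramigioli, "Port-based asymptotic curve tracking for mechanical systems," *Eur. J. Control*, vol. 10, no. 5, 2004.

[15] A. Ben-Tal, A. Nemirovski, and C. Roos, "Extended matrix cube theorems with applications to μ-theory in control," *Math. Oper. Res.*, vol. 28, no. 3, 2003.

[16] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, no. 2, 2012.
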